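# Time-Dependent Spanning Trees in Metric FIFO Networks: Approximation Thresholds and the Price of Not Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The time-dependent minimum spanning tree problem (TDMST) asks for a cheapest tree in which every edge is paid at the time its tail is reached from the source. Hansknecht, Joormann, and Stiller introduced it as a relaxation of the time-dependent TSP and showed it to be inapproximable, using travel times that permit overtaking. We ask how hard it is when travel times are symmetric and satisfy both the first-in-first-out (FIFO) property and the time-dependent triangle inequality. We consider positive integer travel times, encoded in unary, on $n$ vertices. The ratio $n-1$ is then achievable, whereas $n-n^{\varepsilon}$ is $\mathcal{NP}$-hard. If travel times grow with slope at most a constant $L\ge1$, the best polynomial-time ratio is $\Theta(\sqrt n)$ unless $\mathcal P=\mathcal{NP}$. If at most $K$ departure times on an edge share an arrival time, where $2\le K\le\sqrt n$, the ratio $O(K^2n^{\varepsilon})$ is achievable, whereas a ratio of order $K^2$ is $\mathcal{NP}$-hard. These thresholds have a common cause. Under FIFO, waiting never helps a path, but it does help a tree. We show that the worst-case gain from waiting and revisiting vertices is $\Theta(n)$, $\Theta(\sqrt n)$, and, up to a logarithmic factor, $K^2$ in the three cases.

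**Keywords:** time-dependent travel times; minimum spanning tree; approximation algorithms

## 1. Introduction

Spanning trees provide the classical combinatorial lower bound for the traveling salesman problem (TSP) [1]. Deleting an edge from a tour leaves a spanning tree, and a cheapest such tree is easy to find. The first of these facts remains true when travel times vary over time. This led Hansknecht, Joormann, and Stiller [2] to define the time-dependent minimum spanning tree problem (TDMST). They showed that the second fact fails: the TDMST has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [2] (Theorem A1).

There is a notable difference between this result and its counterpart for tours. The time-dependent TSP (TDTSP) stays inapproximable under the FIFO property and the time-dependent triangle inequality [2] (Theorem 1). The reduction for trees, in contrast, contains an edge on which a departure at time 1 arrives at time 3, while a departure at time 2 arrives at time 2. We therefore ask: *How well can time-dependent spanning trees be approximated under the FIFO property and the triangle inequality?*

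The answer depends on the value of waiting. A tree may profit from reaching a vertex late, since one unit of delay is paid once and can save one unit on every outgoing edge. The TDMST forbids waiting, so delays must be produced by detours, and long detours are hard to find. We call the factor lost by this rule the *price of not waiting*. Table 1 shows that this price and the approximation threshold essentially coincide. They are governed by how steeply travel times rise (the slope) and by how long arrival times can stay constant (the plateaus).

**Table 1.** Results for metric instances, as defined in Section 1.1, for any fixed $\varepsilon\in(0,1)$. The last column gives worst-case values.

| Additional restriction | Polynomial-time ratio | $\mathcal{NP}$-hard ratio | Price of not waiting |
|---|---|---|---|
| none | $n-1$ | $n-n^\varepsilon$ | $\Theta(n)$ |
| slope at most $L$, for fixed $L\ge1$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ | $\Theta(\sqrt n)$ |
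| plateaus at most $K$, for $2\le K\le\sqrt n$ | $O(K^2n^\varepsilon)$ | $\Omega(K^2)$ | $\Omega(K^2)$ and $O(K^2\log n)$ |

Imposing both restrictions, with $L$ fixed, gives the minimum of the last two rows in each column. The factor $n^\varepsilon$ comes from the directed Steiner tree problem (DST). For constant $K$, we show that the TDMST and the DST reduce to each other with a logarithmic loss and a polynomial change of size.

### 1.1. Preliminaries

Let $V$ be a set of $n\ge3$ vertices with a source $s$, and let $\mathbb N=\{0,1,\dots\}$. A *system of travel times* consists of functions $c_{uv}=c_{vu}\colon\mathbb N\to\mathbb N$ for all $u,v\in V$, with $c_{vv}\equiv0$. Its *arrival functions* are $f_{uv}(\theta):=\theta+c_{uv}(\theta)$. The system is *metric* if it satisfies the FIFO property and the time-dependent triangle inequality, that is,

$$f_{uv}(\theta)\le f_{uv}(\theta+1)\quad\text{and}\quad f_{uw}(\theta)\le f_{vw}(f_{uv}(\theta))\qquad\forall\,u,v,w\in V,\ \theta\in\mathbb N.$$

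**Definition 1.** *A system has* slope at most $L$ *if $c_{uv}(\theta+1)\le c_{uv}(\theta)+L$ for all $u,v,\theta$. It has* plateaus at most $K$ *if $f_{uv}(\theta+K)\ge f_{uv}(\theta)+1$ for all $u,v,\theta$.*

Under FIFO, the second condition says that at most $K$ departure times on an edge share an arrival time. For $K=1$, travel times are nondecreasing. Both parameters are bounded in the travel speed model of [3], after rounding, if the speeds on each edge vary by a bounded factor. The functions from which the test instances of [2] are generated have slopes in $\{-1,0,1\}$ before shortest paths are taken.

In an *instance*, the travel times between distinct vertices lie in $\{1,\dots,\theta^{\max}\}$. They are given by tables on $\{0,\dots,\theta^{\max}\}$ and stay constant from $\theta^{\max}$ on. Polynomial time means polynomial in $n$ and $\theta^{\max}$.

We direct every tree $T$ containing $s$ away from $s$. Its arrival times are $\theta_T(s):=0$ and $\theta_T(v):=f_{uv}(\theta_T(u))$ for each edge $(u,v)$. Its cost is

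$$c(T):=\sum_{(u,v)\in T}c_{uv}(\theta_T(u)).$$

The TDMST asks for a spanning tree of minimum cost, and we denote this cost by $\mathrm{OPT}$. To *attach* a new vertex is to add it as a leaf, which changes no other arrival time.

**Definition 2.** *The* waiting graph *has a node $v_\theta$ for each $v\in V$ and $\theta\in\mathbb N$. It has travel arcs from $u_\theta$ to $v_{f_{uv}(\theta)}$ for $u\ne v$, and waiting arcs from $u_\theta$ to $u_{\theta+1}$. The length of an arc is the difference between the times of its ends. A* schedule *is an arborescence rooted at $s_0$ that contains at least one copy of every vertex. We let $\mathrm{WAIT}$ be the minimum length of a schedule and call $\mathrm{OPT}/\mathrm{WAIT}$ the* price of not waiting.

A schedule may thus both wait and revisit vertices. Every spanning tree defines a schedule, so $\mathrm{WAIT}\le\mathrm{OPT}\le n\theta^{\max}$. A schedule of length $C$ contains no node with a time above $C$, and $C\ge n-1$.

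**Lemma 1.** *In a metric instance, if $v_{\theta'}$ is reachable from $u_\theta$ in the waiting graph, then $f_{uv}(\theta)\le\theta'$.*

**Proof.** The claim holds for the empty path and is preserved by waiting arcs. If $f_{uv}(\theta)\le\theta'$, then $f_{uw}(\theta)\le f_{vw}(f_{uv}(\theta))\le f_{vw}(\theta')$, so it is preserved by travel arcs as well. $\square$

### 1.2. Related Work

For shortest paths, the role of waiting and of the FIFO property is well understood [4,5]. Spanning trees in networks with time-varying costs and transit times are treated in the monograph [6]. To our knowledge, Theorem A1 of [2] is the only earlier result on the approximability of the TDMST considered here.

The closest positive results concern temporal graphs, where waiting is free and edge weights are independent of durations. Huang, Fu, and Liu [7] and Axiotis and Fotakis [8] reduce the cheapest temporal spanning tree to the DST, and [8] also gives a converse reduction. We follow them in treating schedules as Steiner trees. Our task is then to remove the waiting and the repeated vertices.

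For every fixed $\varepsilon>0$, the DST with $k$ terminals has a polynomial-time $O(k^\varepsilon)$-approximation [9]. A recent preprint [10] gives conditional evidence against a polylogarithmic ratio in polynomial time.

We also use several known ideas. Our reductions start from the weights 1 and 2 used in Theorem 1 of [2], but reward a long path rather than a short one. Section 3.1 uses the greedy analysis for set cover [11]. The hierarchies in Section 3.2 and Appendix A are a form of height reduction, which goes back to Zelikovsky [12].

### 1.3. Structure of This Paper

Section 2 contains the lower bounds, both for approximation and for the price of not waiting. In Section 3, we give algorithms whose guarantees hold relative to $\mathrm{WAIT}$, and hence bound both quantities from above. Section 4 lists the remaining gaps. The reduction from the DST is given in Appendix A.

## 2. Complexity

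We assemble our instances from simple systems, so that the triangle inequality has to be checked only once.

**Lemma 2.**

1. *The pointwise maximum of two metric systems is metric. If $c$ is metric and $M\in\mathbb N$, then so is $\min\{c,M\}$. Both operations preserve bounds on the slope and on the plateaus.*
2. *Let $V$ be partitioned into classes, one of them called central. Let $\varphi,\psi\colon\mathbb N\to\mathbb N$ be nondecreasing, with $\theta\le\varphi(\theta)$ and $\theta\le\psi(\theta)\le\varphi(\varphi(\theta))$. Take as arrival function the identity within a class, $\varphi$ between the central class and any other class, and $\psi$ between two different noncentral classes. This system is metric.*

**Proof.** The FIFO property and the conditions of Definition 1 are preserved by maxima and minima. If $f$ is the maximum of $f'$ and $f''$, then

$$f'_{uw}(\theta)\le f'_{vw}(f'_{uv}(\theta))\le f_{vw}(f_{uv}(\theta)),$$

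and the same holds for $f''$. For $\min\{c,M\}$, the triangle inequality is trivial if one of the two legs takes time $M$, and it is inherited from $c$ otherwise.

For the second part, the triangle inequality for $u,v,w$ is immediate if two of the vertices share a class. Otherwise, if $v$ is central, it reads $\psi\le\varphi\circ\varphi$. If $v$ is not central, one of the two legs has the same arrival function as the pair $u,w$, and the other leg takes nonnegative time. $\square$

For $\psi=\varphi$, no central class is needed, and we speak of a *partition system*.

Both reductions start from a graph $H$ on $N\ge2$ vertices, one of which is $s$. It is $\mathcal{NP}$-complete to decide whether $H$ has a Hamiltonian path starting at $s$ [13]. If it does, we call $H$ *traceable*. For $V\supseteq V(H)$, the *static system* has travel time 2 on the edges of $H$ and travel time 1 between all other pairs of distinct vertices. It is metric.

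**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, the TDMST on metric instances has no polynomial-time $(n-n^\varepsilon)$-approximation unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Choose $n$ polynomial in $N$ with $n^\varepsilon\ge N+3$, and let $b:=2N-2$ and $\tau:=n^3$. The set $X$ consists of $V(H)$ and a new vertex $g$. The other $n-N-1$ vertices are called *outer*. We take the maximum of three systems:

- the static system;
- the partition system of all singletons, with arrival function $\theta$ for $\theta<b$, $\tau$ for $b\le\theta\le\tau$, and $\theta+\tau$ for $\theta>\tau$;
- the partition system of $X$ and the outer singletons, with arrival function $\max\{\theta,\tau+1\}$.

By Lemma 2, this is a metric instance with $\theta^{\max}=\tau+1$.

Suppose that $H$ is traceable. Its Hamiltonian path ends at time $b$, and one more edge reaches $g$ at time $\tau$. Each outer vertex can be attached to $g$ at cost 1, so $\mathrm{OPT}\le\tau+n$.

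Suppose that $H$ is not traceable. A path from $s$ within $X$ has at most $N$ edges, and its first $N-1$ edges end by time $b-1$. It therefore ends by time $b+1$. In any tree, a vertex whose path from $s$ contains an outer vertex is reached after time $\tau$. Consequently, an edge into an outer vertex departs either by time $b+1$ or after time $\tau$. In both cases it costs at least $\tau-b$.

The optimal values in the two cases differ by a factor of at least

$$(n-N-1)\,\frac{\tau-b}{\tau+n}\ \ge\ n-N-2\ >\ n-n^\varepsilon.\qquad\square$$

This construction relies on a jump and on a long plateau. The next one limits both.

**Theorem 2.** *Let $K\ge2$ and $L\ge1$ be integer functions of $n$, computable in time polynomial in $n$, and let*

$$W:=\left\lfloor\tfrac12\min\{K^2,\sqrt{Ln},n\}\right\rfloor.$$

*On metric instances with slope at most $L$ and plateaus at most $K$, no polynomial-time algorithm has a ratio below $W/48$ unless $\mathcal P=\mathcal{NP}$. Moreover, for every $n\ge16$, some such instance has $\mathrm{OPT}\ge(W/48)\,\mathrm{WAIT}$.*

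**Proof.** Let $n\ge8N$, and set

$$j:=\lceil\log_2n\rceil,\qquad a:=2N-4,\qquad\tau:=a+2^{j+1},\qquad\delta:=\lceil\tau/W\rceil.$$

Then $2n\le\tau\le2^{j+2}$ and $\tau\le W\delta\le K^2\delta/2$.

The set $X$ consists of $V(H)$ and $j$ new vertices, one of which is $g$. At least $n/2$ vertices remain. We split them into $W$ *clusters*, each of size at least $\lfloor n/(2W)\rfloor\ge n/(4W)\ge W/L$. Writing $x^+:=\max\{x,0\}$, define

$$\varphi(\theta):=\begin{cases}\tau+\delta-\lfloor(\tau-\theta)/K\rfloor&\text{if }\theta\le\tau,\\ \theta+\delta+L(\theta-\tau)&\text{otherwise,}\end{cases}$$

$$\psi(\theta):=\varphi(\theta)+\delta+L\min\{\delta,(\varphi(\theta)-\tau)^+\}.$$

Since $\varphi(\theta)\ge\theta+\delta+L(\theta-\tau)^+$ for all $\theta$, we have $\theta\le\psi(\theta)\le\varphi(\varphi(\theta))$. Both functions are nondecreasing and increase by at least 1 over any $K$ steps. Both increase by at most $L+1$ in one step. For $\psi$, this holds because $\varphi$ increases by at most 1 per step before $\tau$, while the minimum equals $\delta$ from $\tau$ on.

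We take the maximum of four systems:

- (a) the static system;
- (b) the partition system with travel time $(\theta-a)^+$, whose classes are the singletons of $X\setminus\{g\}$ and the set of all other vertices;
- (c) the system of Lemma 2 for $\varphi$ and $\psi$, with central class $X$ and the clusters as the other classes;
- (d) the partition system of all singletons with travel time $L(\theta-\tau-\delta)^+$.

By Lemma 2, the result is metric, with slope at most $L$ and plateaus at most $K$. We finally cap all travel times at $M:=n\tau$, so that they are constant from $\theta^{\max}:=\tau+\delta+M$ on. The cap does not affect trees of cost below $M$. All thresholds used below are smaller than $M$, so we may ignore it.

*The traceable case.* The Hamiltonian path of $H$ ends at time $a+2$. We extend it through the $j$ new vertices, ending at $g$. By (b), each of these edges doubles the excess over $a$, so $g$ is reached at time $\tau$. We attach one vertex of each cluster to $g$ at cost $\delta$. The rest of the cluster is attached to that vertex at cost 1 each. Thus

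$$\mathrm{OPT}\le\tau+W\delta+n\le2\tau+W+n\le3\tau.$$

*The nontraceable case.* Fix a spanning tree. Call a vertex *early* if its path from $s$ lies within $X$. The first $N-1$ edges of such a path end by time $a+1$, and the first $N$ edges end by time $a+3$. Each of the at most $j-1$ further edges at most doubles this bound on the excess over $a$. Hence early vertices are reached by time

$$a+3\cdot2^{j-1}=\tau-2^{j-1}\le7\tau/8.$$

Every cluster vertex is reached at a time $\theta\ge\varphi(0)\ge\tau-K\delta/2$. For such $\theta$,

$$\varphi(\theta)\ge\tau+\delta/2\quad\text{and}\quad\psi(\theta)\ge\varphi(\theta)+\delta+L\delta/2.\tag{1}$$

In particular, the vertices of $X$ that are not early are reached no sooner than $\tau+\delta/2$.

Fix a cluster $Q$ and consider the tree edges entering it from outside. There are two possibilities:

- Some such edge leaves an early vertex, at a time $\theta\le7\tau/8$. It costs at least $\varphi(\theta)-\theta\ge(1-1/K)(\tau-\theta)\ge\tau/16$.
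- Each such edge leaves another cluster or a vertex of $X$ that is not early. By (1) in the first case, and by the definition of $\varphi$ in the second, it costs at least $L\delta/2$ and arrives no sooner than $\tau+3\delta/2$. Then all of $Q$ is reached no sooner than $\tau+3\delta/2$. By (d), the tree edges inside $Q$ also cost at least $L\delta/2$ each. The edges with heads in $Q$ therefore cost at least $|Q|L\delta/2\ge W\delta/2\ge\tau/2$ in total.

Summing over the clusters gives $\mathrm{OPT}\ge W\tau/16$, which proves the first claim.

For the second claim, let $H$ consist of two isolated vertices, so that $\mathrm{OPT}\ge W\tau/16$. A schedule can reach each vertex of $X\setminus\{s\}$ from $s_0$ at cost 1, wait at $g$ until time $\tau$, and serve the clusters as above. Its length is at most $\tau+W\delta+n\le3\tau$. $\square$

The lower bounds on the price of not waiting in Table 1, and the hardness results in its last two rows, follow by choosing $(K,L)$ as $(n,n)$, $(n,1)$, or $(K,n)$. The choice $(K,1)$ covers the combination of both restrictions.

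**Remark 1** (The triangle inequality). *Without the triangle inequality, a ratio of order $n$ is $\mathcal{NP}$-hard already for FIFO instances with $K=2$ and $L=1$. Keep $X$ with the systems (a) and (b), capped at $n\tau$. Join each other vertex to $g$ with travel time $1+\lceil(\tau-\theta)^+/2\rceil$, and give all remaining pairs travel time $n\tau$. The optimum is at most $2\tau$ if $H$ is traceable. Otherwise, a tree of cost below $n\tau$ reaches $g$ by time $7\tau/8$, so the optimum is at least $n\tau/32$.*

## 3. Approximation Algorithms

Throughout this section, instances are metric. We begin with the star centered at $s$, which shows that Theorem 1 is tight up to a lower-order term.

**Proposition 1.** *The star centered at $s$ costs at most $(n-1)\,\mathrm{WAIT}$.*

**Proof.** An optimal schedule contains a copy $v_\theta$ of each vertex $v$. By Lemma 1, $c_{sv}(0)\le\theta\le\mathrm{WAIT}$. $\square$

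Better ratios require cutting a schedule into short pieces. An *$r$-net* of an arborescence is a set of nodes such that every node has an ancestor in the set, possibly itself, at distance at most $r$. The following is a standard shifting argument.

**Lemma 3.** *Let $r>0$. An arborescence with nonnegative integer arc lengths and total length $C$ has an $r$-net with at most $1+C/r$ nodes.*

**Proof.** Let $t(x)$ be the distance of $x$ from the root, and let $r':=\lfloor r\rfloor+1$. Pick a residue modulo $r'$ uniformly at random. Select the root, and select the head of every arc $(x,y)$ for which $(t(x),t(y)]$ contains an integer with this residue. The expected number of selected nodes is at most $1+C/r'$.

If $y$ is the last selected node on the path from the root to $x$, then $(t(y),t(x)]$ contains no such integer. Hence $t(x)-t(y)\le r'-1\le r$. $\square$

For schedules, such a net is found in polynomial time by trying all residues.

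### 3.1. Bounded Slopes

Assume that the slope is at most $L$, and let $\gamma:=(L+1)(L+2)$. For $u\in V$ and $\tau,r\in\mathbb N$ with $f_{su}(0)\le\tau$, we define the *ball*

$$B(u,\tau,r):=\{v\ne s\mid c_{uv}(\tau)\le r\}.$$

A schedule serves a ball by waiting at $u$. A tree can instead pass the time by walking through the ball, and it does not need $u$ for this.

**Lemma 4.** *For every nonempty $Y\subseteq B(u,\tau,r)$, a tree on $Y\cup\{s\}$ of cost at most $\tau+\gamma r|Y|$ can be computed in polynomial time.*

**Proof.** Let $D:=(L+2)r$. For $v,w\in Y$, symmetry, the triangle inequality, and the slope bound give

$$f_{vw}(\tau)\le f_{uw}(f_{vu}(\tau))\le f_{uw}(\tau+r)\le\tau+D.$$

Moreover, $f_{sw}(0)\le f_{uw}(\tau)\le\tau+D$.

Walk from $s$ through $Y$ in any order, and stop at the first vertex $p\in Y$ reached at time $\tau$ or later. If there is none, the path spans $Y$ and costs less than $\tau$. Otherwise, FIFO and the bounds above show that $p$ is reached by time $\tau+D$. We attach each remaining $w\in Y$ to $p$, at a cost of at most $c_{pw}(\tau)+LD\le(L+1)D$. The total is at most $\tau+(L+1)D|Y|$. $\square$

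**Theorem 3.** *On metric instances with slope at most $L$, a spanning tree of cost at most $6(L+2)\sqrt n\cdot\mathrm{WAIT}$ can be computed in polynomial time.*

**Proof.** Let $U\subseteq V\setminus\{s\}$ be the set of vertices not yet spanned. Among the balls with $\tau,r\le n\theta^{\max}$ and $Y:=B(u,\tau,r)\cap U\ne\emptyset$, choose one minimizing $\tau/|Y|+\gamma r$. Add the tree of Lemma 4, remove $Y$ from $U$, and repeat. These trees share only $s$, so their union is a tree and their costs add up.

Let $C:=\mathrm{WAIT}$, and consider an iteration with $|U|=m$. For $r:=C/\sqrt{\gamma m}$, an optimal schedule has an $r$-net with at most $1+\sqrt{\gamma m}$ nodes $u_\tau$, all with $\tau\le C$. By Lemma 1, the balls $B(u,\tau,\lfloor r\rfloor)$ are defined and cover $U$. One of them contains at least $m/(1+\sqrt{\gamma m})$ vertices of $U$. The cost per newly spanned vertex is therefore at most

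$$\frac{C(1+\sqrt{\gamma m})}{m}+\gamma r\le3C\sqrt{\gamma/m}.$$

The total cost is at most $\sum_{m=1}^{n-1}3C\sqrt{\gamma/m}\le6C\sqrt{\gamma n}\le6(L+2)\sqrt n\,C$. $\square$

### 3.2. Bounded Plateaus

Assume now that the plateaus are at most $K$, with no bound on the slope. We convert an arbitrary schedule into a tree.

Since travel times may jump, the tree must never be late. It may also have used up a vertex long before the schedule needs that vertex as a branching point. Bounded plateaus resolve this conflict. A vertex that is reached very early has enough of a lead to serve its surroundings without any particular branching point.

#### 3.2.1. A Hierarchy of Nets

Fix a schedule $F$ of length $C$, and let $e_v$ be the time of the earliest copy of $v$ in $F$. Let $h:=\lfloor\log_2n\rfloor$, let $R_0$ be the smallest power of two that is at least $2C$, and let $R_i:=R_0/2^i$. Since $2C\ge n$, the numbers $R_0,\dots,R_h$ are positive integers.

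We form disjoint levels $0,\dots,h$ of *items*, each item standing for a node of $F$:

- Level 0 consists of $s_0$, which is an $R_1$-net.
- For $0<i<h$, level $i$ is an $R_{i+1}$-net given by Lemma 3.
- Level $h$ consists of the earliest copies of the $n$ vertices.

For an item $x$ on level $i$, we write $u_x$ for its vertex, $\tau_x$ for its time, and $R_x:=R_i$. Level $i$ has at most $2^{i+1}$ items, so

$$\sum_xR_x\le2(h+1)R_0\le8(h+1)C.\tag{2}$$

Each item $x$ on a level $i\ge1$ is assigned a *parent* $y$ on level $i-1$ whose node is an ancestor of that of $x$ in $F$, with $\tau_x-\tau_y\le R_x$. We write $z\prec x$ if $z$ is a proper descendant of $x$ in this hierarchy, and $z\preceq x$ to allow equality. Lemma 1 and a geometric sum show that

$$\tau_x\le f_{u_xu_z}(\tau_x)\le\tau_z\le\tau_x+R_x\qquad\text{for all }z\preceq x.\tag{3}$$

Let $U(x):=\{u_z\mid z\preceq x\}$, and let $Y(x)\subseteq U(x)$ consist of the vertices of the items $z\preceq x$ on level $h$. On each level, the sets $Y(x)$ are disjoint and cover $V$.

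**Lemma 5.** *Let $p\in U(x)$, $v\in Y(x)$, and $j,\theta\in\mathbb N$ with $\theta\le\tau_x-K(R_x+j)$. Then $f_{pv}(\theta)\le e_v-j$.*

**Proof.** By symmetry and (3), $f_{pu_x}(\tau_x)\le\tau_x+R_x$. Applying the plateau bound $R_x$ times gives $f_{pu_x}(\tau_x-KR_x)\le\tau_x$. The triangle inequality, FIFO, and (3) now yield

$$f_{pv}(\tau_x-KR_x)\le f_{u_xv}(\tau_x)\le e_v.$$

Applying the plateau bound $j$ more times, and then FIFO, proves the claim. $\square$

#### 3.2.2. Using a Lead

A tree $T$ containing $s$ is *timely* if $\theta_T(v)\le e_v$ for all its vertices. Vertices outside $T$ are *missing*. An item $x$ is *open* if $Y(x)$ contains a missing vertex. The parent of an open item is open.

**Lemma 6.** *Let $T$ be timely, let $x$ be an item, and let $p\in U(x)$ be a vertex of $T$ whose lead $\Lambda:=\tau_x-\theta_T(p)$ is at least $2KR_x$. In polynomial time, $T$ can be extended by the missing vertices of $Y(x)$ to a timely tree, at an additional cost of at most*

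$$\Lambda+18K^2\sum_{z\prec x,\ z\text{ open}}R_z.$$

**Proof.** We use induction on the number of missing vertices in $Y(x)$. If there are none, there is nothing to do.

By Lemma 5 with $j=0$, attaching any missing $v\in Y(x)$ to $p$ keeps the tree timely. We also claim that

$$z\preceq x,\quad v\in Y(z),\quad\Lambda\ge6K^2R_z\quad\Longrightarrow\quad f_{pv}(\theta_T(p))\le\tau_z-2KR_z.\tag{4}$$

Indeed, Lemma 5 applies with $j=3KR_z$, because $KR_x$ and $Kj$ are both at most $\Lambda/2$. Together with $e_v\le\tau_z+R_z$, it gives (4). We distinguish three cases.

1. *The item $x$ is on level $h$.* Attach its vertex to $p$. This costs at most $\tau_x-\theta_T(p)=\Lambda$.

2. *The item $x$ is not on level $h$, and $\Lambda\ge6K^2R_x$.* Attach any missing $v\in Y(x)$ to $p$. By (4), the induction hypothesis applies to $x$ and $v$. The cost of the new edge and the lead of $v$ add up to $\Lambda$, which gives the bound.

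3. *The item $x$ is not on level $h$, and $\Lambda<6K^2R_x$.* Let $i$ be the smallest level with $6K^2R_i\le\Lambda$, or let $i:=h$ if there is none. In either case, $i$ exceeds the level of $x$, and $\Lambda<12K^2R_i$.

   For each open $z\prec x$ on level $i$, attach one missing $v\in Y(z)$ to $p$. If $i=h$, this completes $Y(z)$ at a cost of at most $\tau_z-\theta_T(p)$. If $i<h$, then by (4) the induction hypothesis applies to $z$ and $v$. The new edge and the lead of $v$ then add up to $\tau_z-\theta_T(p)$. In both situations,

   $$\tau_z-\theta_T(p)\le\Lambda+R_x\le\tfrac32\Lambda<18K^2R_z.$$

   Summing over $z$, and adding the remaining terms from the induction hypothesis, gives the bound.

Every recursive call follows the attachment of a new vertex, so there are at most $n$ calls. $\square$

#### 3.2.3. The Conversion

**Theorem 4.** *On metric instances with plateaus at most $K$, any schedule of length $C$ can be converted in polynomial time into a spanning tree of cost at most $184K^2(1+\log_2n)\,C$.*

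**Proof.** We start with the tree consisting of $s$ and keep it timely. While some vertex is missing, we apply the first of the following rules that is applicable.

*Rule A.* Suppose that some open item $x$ has a tree vertex $p\in U(x)$ with lead at least $2KR_x$. Choose such an $x$ on the smallest level and apply Lemma 6.

The item $x$ is not the root, whose time is 0. Its parent $y$ is open, and $p\in U(y)$. By the choice of $x$, we have $\tau_y-\theta_T(p)<2KR_y=4KR_x$. The lead of $p$ at $x$ is therefore below $5KR_x$. Hence the step costs at most $18K^2\sum R_z$, where the sum runs over the open items $z\preceq x$. None of these items is open afterwards. All applications of Rule A together thus cost at most $18K^2\sum_zR_z$.

*Rule B.* Call an open item $x$ a *candidate* if $u_x$ is missing. The level-$h$ item of any missing vertex is a candidate, and the root is not. Choose a candidate $x$ with minimum $\tau_x$, breaking ties by the smallest level, and let $y$ be its parent. Since $y$ is open, has $\tau_y\le\tau_x$, and lies on a smaller level, $u_y$ is in the tree. Attach $u_x$ to $u_y$.

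We have $\theta_T(u_y)\le e_{u_y}\le\tau_y$. By (3) and FIFO, $u_x$ is reached by time $\tau_x$. The level-$h$ item of $u_x$ was also a candidate, so $\tau_x\le e_{u_x}$, and the tree stays timely. As Rule A was not applicable, $\tau_y-\theta_T(u_y)<4KR_x$. The new edge therefore costs less than $5KR_x$. Each item is chosen by Rule B at most once.

Every step adds a vertex. The total cost is at most $23K^2\sum_xR_x$, and (2) completes the proof. $\square$

**Corollary 1.** *On metric instances with plateaus at most $K$, the price of not waiting is $O(K^2\log n)$. A polynomial-time $\rho(k)$-approximation for the DST with $k$ terminals yields a polynomial-time $O(K^2\rho(n)\log n)$-approximation for these instances. In particular, the ratio $O(K^2n^\varepsilon)$ is achievable for every fixed $\varepsilon>0$.*

**Proof.** For the first claim, apply Theorem 4 to an optimal schedule.

For the others, restrict the waiting graph to times at most $n\theta^{\max}$. Add a terminal for each $v\in V$, entered by arcs of length zero from all copies of $v$. Steiner arborescences rooted at $s_0$ correspond to schedules, and the optimum is $\mathrm{WAIT}$. Apply Theorem 4 to an approximate solution. The last claim uses the algorithm of [9] with a smaller exponent. $\square$

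## 4. Conclusions and Future Work

The FIFO property and the triangle inequality do not make time-dependent tours approximable, but they do so for trees. For metric instances, we have determined the approximation threshold up to a lower-order term in general, up to a constant for bounded slopes, and up to a factor $n^\varepsilon$ for bounded plateaus. In each case it agrees with the price of not waiting to the stated precision. Dividing the cost of any of our trees by its guarantee gives a lower bound for the TDTSP that is within the same factor of the tree bound proposed in [2].

Some gaps remain. For slopes that grow with $n$, our bounds are $\Omega(\min\{\sqrt{Ln},n\})$ and $O(\min\{L\sqrt n,n\})$, and we have not determined the correct dependence on $L$. We also do not know whether the logarithm in Theorem 4 is necessary. By Appendix A, replacing $n^\varepsilon$ in Corollary 1 by $n^{o(1)}$ would give a subpolynomial approximation for the DST. Finally, Lemmas 4 and 5 use symmetry, and the corresponding question for arborescences is left open.

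## Appendix A. Directed Steiner Trees

We show that the dependence on the DST in Corollary 1 is unavoidable, even for $K=L=1$. The reduction in [8] enforces directions by making edges available only at certain times. This is not possible with nondecreasing metric travel times, so we enforce them by a deadline.

**Theorem A1.** *Let $\alpha$ be nondecreasing. Suppose that the TDMST on metric instances with slope at most 1 and plateaus at most 1 has a polynomial-time $\alpha(n)$-approximation. Then the DST with $\nu$ vertices and $k\ge2$ terminals has a polynomial-time $O(\alpha(\nu^{O(1)})\log k)$-approximation.*

**Proof.** Consider a feasible DST instance with nonnegative integer lengths and optimum $Z>0$. By trying all powers of two up to twice the total length and keeping the best result, we may assume that we know $C$ with $Z\le C<2Z$. Let $h:=\lceil\log_2k\rceil$ and $\omega:=h2^{h+1}$.

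*A layered graph.* Layer 0 contains the root, which we call $s$. Layers $1,\dots,h-1$ contain copies of all vertices, and layer $h$ contains the terminals. There is an arc of weight $2^{h-i}$ from $v$ in layer $i-1$ to $w$ in layer $i$ if the distance from $v$ to $w$ is at most $C/2^{i-1}$.

For $0<i<h$, place in layer $i$ a $(C/2^i)$-net of an optimal Steiner arborescence, of size at most $2^{i+1}$. Every net node and every terminal has an arc from a chosen node of the previous layer. This gives a layered Steiner arborescence of weight at most $\omega$. Conversely, a layered solution of weight $\omega'$ yields an original solution of length at most $\omega'C/2^{h-1}$.

*The instance.* Let $\Delta:=4k\omega$ and $q:=\nu\Delta$. Replace each terminal in layer $h$ by $q$ *twins*, each with the same incoming arcs. The resulting vertices form $V$, and $n$ is polynomial in $\nu$. For $x$ in layer $i$, let

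$$t(x):=q\sum_{l=1}^i2^{h-l},$$

and let $t^*$ be this value for layer $h$. Two vertices are *comparable* if they are equal, are twins of the same terminal, or are joined by a directed path. Let $d(x,y):=|t(x)-t(y)|$, increased by $\Delta$ if $x$ and $y$ are incomparable.

The function $d$ satisfies the triangle inequality. The only nontrivial case has $y$ comparable to both $x$ and $z$, while $x$ and $z$ are incomparable. Then the layer of $y$ is strictly above or strictly below both other layers. The detour through $y$ therefore adds at least $2q\ge\Delta$.

For distinct $x,y$, set

$$c_{xy}(\theta):=\min\bigl\{q\Delta,\ \max\{d(x,y),\,1,\,\theta-t^*\}\bigr\}.$$

By Lemma 2, this is a metric instance with slope at most 1 and plateaus at most 1. Its horizon is polynomial in $\nu$.

The layered arborescence, using one twin per terminal, costs at most $q\omega$. Every other vertex outside layer $h$ can be attached within its layer at cost $\Delta$, and every other twin at cost 1. Hence

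$$\mathrm{OPT}\le q\omega+h\nu\Delta+kq\le3q\omega.$$

*Recovering a Steiner tree.* We may assume that $\alpha(n)\le k$, since otherwise the union of shortest paths to the terminals is good enough. The algorithm then returns a tree $T$ with $c(T)\le3\alpha(n)q\omega<q\Delta$. In particular, no edge of $T$ is affected by the cap.

The delay $\theta_T(x)-t(x)$ is nondecreasing along paths from $s$. It grows by at least $\Delta$ on an edge that leads to a smaller layer or joins incomparable vertices. We claim that every terminal has a twin with delay zero.

Suppose that some terminal has none. Let $y$ be one of its twins whose parent in $T$ is not. If the path to $y$ had no edge of the two kinds just named, each of its edges would lead to a comparable vertex in a larger layer, and $y$ would have delay zero. Thus $y$ has delay at least $\Delta$, and hence so do all twins of this terminal. Each edge between these twins then costs at least $\Delta$. So does each edge entering them from outside, by the definition of $d$. This gives $c(T)\ge q\Delta$, a contradiction.

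On a path to a twin with delay zero, every edge $(x,y)$ costs exactly $t(y)-t(x)$. It therefore corresponds to a directed path of weight $(t(y)-t(x))/q$ in the layered graph. Together, these paths form a layered solution of weight at most $3\alpha(n)\omega$. The resulting Steiner tree has length at most $12\alpha(n)hC\le24\alpha(n)hZ$. $\square$
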